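# How Often Must a Publisher Lie to a Stubborn Adversary?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the ε-privacy framework of Machanavajjhala, Gehrke and Götz, an adversary holds a Dirichlet prior whose total weight is her *stubbornness*. Against unbounded stubbornness, no generalized table passes the privacy check. We ask how little a randomized publisher has to depart from the truth.

A few *exceptional counts* suffice: every histogram that contains none of them can be published exactly, with probability one. Fix $\epsilon>1$, the number of sensitive values and the number of records known to the adversary, and let the group size $n$ be large. Against all adversaries of stubbornness at most $n^\nu$, $0<\nu<1$, the least number of exceptional counts is exactly $\lceil \nu/(1-\nu)\rceil$, provided this ratio is not an integer. Against linear or unbounded stubbornness it is $(1+o(1))\log_\gamma n$ for an explicit $\gamma$. We also determine how $\gamma$ trades off against the exponential decay of the probability of a lie. Finally, for histograms of a secret Bernoulli sample, we give the exact condition under which a cell-wise rule can publish all large counts unchanged and satisfy *pure* differential privacy.

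## 1. INTRODUCTION

Users of official tables want true counts. Machanavajjhala, Gehrke and Götz [13] proposed ε-privacy to decide when true counts are safe. It compares what an adversary believes about a person inside the table with what she would believe if that person were outside it. Large, diverse groups pass their test when the adversary's prior rests on little data. No generalized table passes it against all priors [13, Theorem 4].

That analysis assumes a publisher who is known to be always truthful. A small amount of doubt changes the outcome.

EXAMPLE 1. *A clinic reports that 2,000 of its 20,000 patients have cancer. Eve is certain that the population rate is 0.1%. If the clinic never lies, her belief that the patient Ruth has cancer rises to 10%, a hundred times her belief about an outsider.*

*Now suppose that, when the true count is 20, the clinic occasionally reports a random number. Eve finds such a misreport far more likely than 2,000 real cases. She concludes that the count is 20, and her belief about Ruth stays near 0.1%. An analyst who expected roughly 2,000 cases believes the report and learns the exact count.*

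Here one exceptional count protects against the adversaries who expect about 20 cases. How many are needed against all adversaries at once, and how does the number depend on stubbornness?

**Contributions of This Paper.** We answer this question for large groups, with ε, the sensitive domain and the number of known records fixed, and with every predicate on the sensitive attribute protected. Table 1 summarizes the answer. The lower bounds hold for all randomized algorithms on histograms.

| Stubbornness | Least number of exceptional counts |
|---|---|
| $n^\nu$, $0<\nu<1/2$ | $1$ |
| $n^\nu$, $0<\nu<1$, $\nu/(1-\nu)\notin\mathbb Z$ | $\lceil\nu/(1-\nu)\rceil$ |
| proportional to $n$, or unbounded | $(1+o(1))\ln n/\ln\gamma$ |

*Table 1: The cost of stubbornness.*

In the last row, an exceptional count $i$ need only trigger a lie with probability $O(r^i)$. We find the threshold value of $r$ and the optimal $\gamma$ for every $r$ above it.

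The method also applies to differential privacy. Sampling and then suppressing small counts is known to be approximately differentially private [3, 10]. We determine exactly when the additive error term can be removed without ever altering a large count.

Section 2 sets up the problem and Section 3 states the main results. Section 4 evaluates the constants, and Section 5 treats differential privacy. Sections 6 and 7 discuss related work and conclude. All proofs are in Appendix A.

## 2. FAITHFUL PUBLISHING

We consider one anonymous group of $n$ individuals, with a sensitive domain $S$ of size $k\ge2$. Its *table* is the histogram $h=(h_s)_{s\in S}$. An algorithm publishes $o$ with probability $K(o\mid h)$, where $o$ ranges over a countable set containing all tables. The adversary knows $K$.

### 2.1 Adversary Classes

An adversary believes that individuals are drawn i.i.d. from a distribution $p$, on which she has a prior. She also knows up to $b$ records in the table, other than her target's. We use the two classes of [13] in which the shape of the prior is arbitrary.

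- *Class II with stubbornness $\sigma$:* all Dirichlet priors whose parameters are positive integers with sum at most $\sigma$. These arise from the uniform prior after at most $\sigma-k$ external records.
- *Class IV:* all priors on $p$, including the infinitely stubborn point masses.

Throughout, $k$, $b$ and $\epsilon>1$ are fixed, and constants may depend on them.

### 2.2 Disclosure

For $\phi\subseteq S$, let $p^{in}$ be the posterior probability, given $o$, that the target's value lies in $\phi$ when she is in the table. Let $p^{out}$ be this probability when the table consists of $n$ other individuals. An algorithm is *ε-private* against a class if, for every adversary in it, every possible output and every $\phi$,

$$p^{in}\le\epsilon\, p^{out}\qquad\text{and}\qquad 1-p^{out}\le\epsilon\,(1-p^{in}).$$

This is Definition 4 of [13], with $p^{out}$ computed as in its Example 3. (The privacy checks of [13] instead delete one tuple from the published table. The two conventions agree for point masses.)

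For a Dirichlet adversary, let $n'$ be the number of unknown records and $\sigma'$ her stubbornness after absorbing the known ones. Put $\theta=n'/\sigma'$, and put $\theta=0$ for a point mass. For a value $s$, let $X$ count the unknown records equal to $s$, and let $\lambda=E[X]$. Define

$$a=\frac1{\epsilon+(\epsilon-1)\theta},\qquad A=\frac{\epsilon}{1-(\epsilon-1)\theta},\tag{1}$$

with $A=\infty$ if $(\epsilon-1)\theta\ge1$.

LEMMA 1. *(a) Against a Dirichlet or point-mass adversary, ε-privacy holds if and only if, for all $s$ and all possible $o$,*

$$a\lambda\le E[X\mid o]\le A\lambda.\tag{2}$$

*(b) It suffices to check adversaries who know exactly $b$ records and have stubbornness exactly $\sigma$ (class II) or a point-mass prior (class IV).*

*(c) If replacing one record changes each $K(o\mid h)$ by a factor of at most $e^c$, then $K$ is $e^c$-private against class IV.*

### 2.3 Lies

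Any output other than the true table is a *lie*. This includes suppression and further coarsening. Write $\ell(h)=1-K(h\mid h)$ for the probability of a lie.

DEFINITION 1 (FAITHFULNESS). *Let $\Lambda\subseteq\{0,\dots,n\}$ and $0<r\le1$. An algorithm is $(\Lambda,r,C)$-faithful if, for every table $h$,*

$$\ell(h)\le C\sum_{s:\,h_s\in\Lambda}r^{h_s}.$$

*It is $\Lambda$-faithful if this holds with $r=C=1$. The elements of $\Lambda$ are its exceptional counts.*

Thus a $\Lambda$-faithful algorithm always tells the truth on tables with no count in $\Lambda$. In contrast, a purely differentially private algorithm can be always truthful on at most one table, since its output distributions all have the same support.

## 3. PRIVACY OF FAITHFUL ALGORITHMS

### 3.1 Adversaries With Less Data Than the Publisher

THEOREM 1 (SUBLINEAR STUBBORNNESS). *Let $0<\nu<1$, $\sigma=\lfloor n^\nu\rfloor$ and $t=\nu/(1-\nu)$. For all large $n$, the least $|\Lambda|$ for which some $\Lambda$-faithful algorithm is ε-private against class II lies between $\lceil t\rceil$ and $\lfloor t\rfloor+1$. In particular, it equals $\lceil t\rceil$ if $t$ is not an integer.*

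For non-integer $t$, the answer is independent of $\epsilon$, $k$ and $b$. With a binary attribute and $\nu<1/2$, only two of the $n+1$ possible tables are ever misreported.

The algorithm sometimes lowers an exceptional count and moves the removed records to a large cell. An adversary who sees a surprisingly small count then suspects that it was lowered. Each exceptional count protects against a range of prior means whose endpoints differ by a factor of roughly $n/\sigma$. The possible means span a factor of about $\sigma$, which explains the ratio $t\approx\ln\sigma/\ln(n/\sigma)$.

The altered tables need not be the ones that fail the checks of [13]. For instance, this algorithm always publishes a homogeneous table unchanged.

### 3.2 More Stubborn Adversaries

To state the next result, define

$$\psi(z)=-\frac{\ln(1+\theta(1-z))}{\theta},\qquad I(x)=x\ln x-\Big(x+\frac1\theta\Big)\ln\frac{1+\theta x}{1+\theta}.$$

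At $\theta=0$ these are $z-1$ and $x\ln x-x+1$. An adversary who expects a rare value $\lambda$ times gives the count $x\lambda$ probability roughly $e^{-\lambda I(x)}$. With $I(\infty)=\infty$, put

$$J=\min\{I(a),I(A)\},\qquad \Phi_r(x)=I(x)+x\ln(1/r),$$

and define $\rho$ by $\psi(\rho)=-J$.

The function $\Phi_r$ is strictly convex. Its minimum is $-\psi(r)$, attained at $r\psi'(r)$. For $\rho<r\le1$, the equation $\Phi_r(x)=J$ therefore has two roots $0<x_-<x_+$. Set $\gamma(r)=x_+/x_-$.

THEOREM 2 (LINEAR AND UNBOUNDED STUBBORNNESS). *Consider class II with $n/\sigma\to\theta\in[0,\infty)$, or class IV with $\theta=0$.*

*(a) Let $\rho<r\le1$ and $1<g<\gamma(r)$. There is a constant $C$ such that, for all large $n$, some ε-private algorithm is $(\Lambda,r,C)$-faithful with $|\Lambda|\le\ln n/\ln g+C$.*

*(b) Let $\rho<r\le1$ and fix $C$. Every ε-private $(\Lambda,r,C)$-faithful algorithm has $|\Lambda|\ge(1-o(1))\ln n/\ln\gamma(r)$.*

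*(c) Let $r<\rho$ and fix $C$. For large $n$, no ε-private algorithm is $(\Lambda,r,C)$-faithful, whatever $\Lambda$ is.*

Both directions rest on one principle: every adversary must find a lie about as likely as a true table that would breach privacy. She gives a breach probability roughly $e^{-\lambda J}$, and a lie at the count $x\lambda$ probability roughly $e^{-\lambda\Phi_r(x)}$. So $\Lambda$ must meet every interval $(x_-\lambda,x_+\lambda)$.

For class IV the threshold is

$$\rho=\frac{1+\ln\epsilon}{\epsilon},$$

and $\gamma(r)$ is the ratio of the two roots of $y(1-\ln y)=\rho/r$. When the algorithm of part (a) lies, it adds geometric noise [8] whose scale does not depend on $n$.

## 4. NUMERICAL VALUES

Table 2 evaluates the formulas at $\epsilon=2.5$, a value used in the experiments of [13].

| $\theta$ | $\rho$ | $\gamma(1)$ | Exceptional counts per tenfold increase in $n$ |
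|---|---|---|---|
| 0 (class IV) | 0.767 | 4.39 | 1.56 |
| 1 | 0.728 | 8.93 | 1.05 |
| 10 | 0.685 | 67.8 | 0.55 |

*Table 2: The constants of Theorem 2.*

Stubbornness has a modest effect on how rare the lies can be, and a larger effect on how many counts must be exceptional. Rarer lies require more exceptional counts: for class IV, $\gamma(0.9)\approx3.14$ and $\gamma(0.8)\approx1.80$. These are asymptotic constants, and we have not optimized $C$.

## 5. CONNECTION TO DIFFERENTIAL PRIVACY

A publisher can create the adversary's uncertainty by sampling. Suppose each individual is kept independently with probability $q\in(0,1)$, and the sample stays secret. A *rule* $K(o\mid x)$ is applied independently to the sample count $x$ of each of finitely many cells. Call the rule *ξ-DP* if the whole procedure is purely ξ-differentially private [6] under addition or removal of one individual. No prior is assumed. Put

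$$u=1-(1-q)e^{-\xi},\qquad \beta=\frac{q}{(1-q)\,u\,(1-u)^{(1-u)/u}}.$$

THEOREM 3 (PURE SAMPLE-AND-THRESHOLD). *Let $\xi>0$. A ξ-DP rule that publishes every sufficiently large count exactly, with probability one, exists if and only if $\beta\le1$.*

*If $\beta<1$, take an integer $\tau\ge1$ with $\beta^\tau\le(1-\beta)(e^\xi-1)$. Then the following rule is ξ-DP. If $x\ge\tau$, publish $x$. Otherwise publish each $o\ge\tau$ with probability $\beta^o/(e^\xi-1)$, and suppress the cell with the remaining probability.*

Bharadwaj and Cormode [3] illustrate their approximate guarantee with $\xi=1$, $q\approx0.1$ and $\tau=20$. At $q=0.1$ we have $\beta\approx0.287$. The guarantee becomes pure once each suppressed cell shows a spurious count with probability about $1.2\cdot10^{-11}$.

When $\beta>1$, the trade-off of Theorem 2 returns. Formally, sampling behaves like negative stubbornness.

THEOREM 4 (BEYOND THE THRESHOLD). *Let $\beta>1$. Define $\rho$ and $\gamma$ as in Section 3.2, using*

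$$\theta=-q,\qquad a=\frac{1-(1-q)e^{\xi}}q,\qquad A=\frac uq,$$

*and taking $J=I(A)$ if $a\le0$. Consider ξ-DP rules with $\ell(x)\le Cr^x\mathbf 1[x\in\Lambda]$ for some constant $C$ and some $\Lambda\subseteq\mathbb N$.*

*None exists if $r<\rho$. If $\rho<r\le1$, every such rule has $|\Lambda\cap[0,n]|\ge(1-o(1))\ln n/\ln\gamma(r)$, and $\ln n/\ln g+O(1)$ is attained for each $1<g<\gamma(r)$.*

## 6. RELATED WORK

The adversaries and the privacy definition come from [13], which analyzes generalization and names other anonymization algorithms as future work. Pufferfish [9] is a general framework for privacy against a class of priors.

Noiseless and distributional privacy [2, 4] analyze exact release when the data are sufficiently random. For histograms, Liu et al. [12] obtain an additive error $\delta$ that is exponentially small in the least expected count, and note that an exact count cannot have $\delta=0$. Breutigam and Reischuk [5] give exact privacy curves for counts, and use Laplace noise on every input to reach $\delta=0$. Theorems 1 and 2 have no additive error, and class IV places no lower bound on the randomness of the prior.

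Crowd-blending privacy [7] and sample-and-threshold [3, 10] publish large counts exactly, and after sampling they give guarantees with $\delta>0$. The fraction $u$ and its divergence from $q$ already appear in [3]. Theorems 3 and 4 determine what exactness costs at $\delta=0$.

Absorbing a small failure probability by mixing in a random output is a known device, used by Balcer and Vadhan [1] and in the purification method of Lin et al. [11]. Our algorithms borrow this idea. Those constructions randomize on every input. To our knowledge, the number of inputs on which randomization is needed has not been studied.

## 7. CONCLUSIONS

Stubbornness has a concrete cost: a bounded number of exceptional counts when $\sigma=n^\nu$ with $\nu<1$, and logarithmically many when $\sigma$ is at least linear in $n$. The results also show how much ε-privacy permits, since it is satisfied when mistaken adversaries disbelieve a true table.

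We leave open the case of integer $t$ in Theorem 1, the endpoint $r=\rho$, and the behavior when $k$ or $b$ grows with $n$. Theorems 1 and 2 concern a single release.

## APPENDIX

## A. DERIVING THE BOUNDS

We write $P$ for the adversary's prior law of the table or of $X$. Her Dirichlet parameters, after absorbing the known records, are $\alpha_v$ for $v\in S$. We abbreviate $\alpha=\alpha_s$, so that $\lambda=\theta\alpha$. Point masses with $p_s\in\{0,1\}$ satisfy (2) trivially and are ignored.

### A.1 Proof of Lemma 1

(a) Taking complements and summing over $s\in\phi$ shows that privacy is equivalent to $1/\epsilon\le p^{in}/p^{out}\le\epsilon$ for single values $s$. With $m=E[X\mid o]$, exchangeability and conjugacy give

$$p^{in}=\frac m{n'},\qquad p^{out}=\frac{m+\alpha}{n'+\sigma'}=\frac{\theta m+\lambda}{n'(1+\theta)}.$$

The last expression also holds for point masses. Rearranging gives (2).

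(b) The output has the same law whether the target is in or out. After multiplication by $\Pr[o]$, the privacy inequalities are therefore linear in the prior, and so they are preserved by mixtures. An adversary is a mixture of those who have seen additional external or table records. Every prior is a mixture of point masses.

(c) Exchanging the target with an outsider preserves the joint law and replaces one record of the table. ∎

### A.2 Estimates

Let $N$ be the law with generating function $e^{\lambda\psi(z)}$. It is negative binomial for $\theta>0$, Poisson for $\theta=0$ and binomial for $\theta=-q$. As $\lambda\to\infty$, Stirling's formula gives

$$N(j)=\exp\big(-\lambda I(j/\lambda)+O(\ln\lambda)\big),\tag{3}$$

uniformly for $j/\lambda$ in a compact subset of $(0,\infty)$, or of $(0,1/q)$ in the binomial case.

Fix $y$ in the same range. Let $T=\{i\le y\lambda\}$ if $y<r\psi'(r)$, and $T=\{i\ge y\lambda\}$ if $y>r\psi'(r)$. Choose $z$ with $z\psi'(z)=y$. Then $I(y)=y\ln z-\psi(z)$, and $r^i\le z^i(r/z)^{y\lambda}$ on $T$. Hence

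$$\sum_{i\in T}(i+1)r^iN(i)\le O(\lambda)\,e^{-\lambda\Phi_r(y)}.\tag{4}$$

This also holds for $r$ slightly above 1. Both estimates are uniform for $\theta$ in a compact subset of $(0,\infty)$.

LEMMA 2. *Let $\theta\ge0$ and $R(i)=P(i)/N(i)$ for $0\le i\le n'$.*

*(a) $R(i+1)\ge R(i)$ if $i\le\lambda+\theta$, and $R(i+1)\le R(i)$ if $i\ge\lambda+\theta$.*

*(b) For bounded $\theta$ and any $\delta,M>0$, there is $\mu>0$ such that $R(j)\ge e^{-\delta\lambda}\max R$ whenever $1\le\lambda\le\mu n'$ and $j\le M\lambda$.*

*(c) The factorial moments of $P$ are at most those of $N$.*

*Proof.* For a Dirichlet adversary,

$$\frac{P(i+1)}{P(i)}=\frac{i+\alpha}{i+1}\cdot\frac{n'-i}{n'-i+\sigma'-\alpha-1}.\tag{5}$$

For $N$ the second factor is $\theta/(1+\theta)$. Therefore

$$\frac{R(i)}{R(i+1)}=1+\frac{i-\lambda-\theta}{(1+\theta)(n'-i)},$$

and the same identity holds for point masses. This proves (a). In (b), there are $O(\lambda)$ steps from $j$ to the maximizer, each with ratio $1+O(\mu)$. For (c), compare $\prod_{l<d}(n'-l)(\alpha+l)/(\sigma'+l)$ with $\prod_{l<d}\theta(\alpha+l)$, or $\prod_{l<d}(n'-l)p_s$ with $\lambda^d$. ∎

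LEMMA 3. *For $\theta\ge0$ and $a,A$ as in (1), we have $J=I(a)$ and $I(A)\ge\ln(1/\rho)$.*

*Proof.* Put $d=\ln\epsilon$, $y_0=(1+\theta)d^2/2$ and $x(y)=e^y/(1+\theta-\theta e^y)$. Then $a=x(-d)$, and $A=x(d)$ if $A$ is finite. Also

$$I(x(y))=\int_0^yv\,x'(v)\,dv,\qquad \psi(e^y)=\int_0^yx(v)\,dv.$$

Since $x'$ increases and $x'(0)=1+\theta$, we get $I(a)\le y_0\le I(A)$.

It remains to show $\rho\ge e^{-y_0}$. From $I(a)=-\psi(1/\epsilon)-ad$ we get $\rho>e^{-d}$, which suffices if $y_0\ge d$. Otherwise $(1+\theta)v^2/2\le v$ on $[0,d]$. Using $x'(-v)\le(1+\theta)x(-v)$, we obtain

$$I(a)\le\int_0^d(1+\theta)v\;x\big(-(1+\theta)v^2/2\big)\,dv=-\psi(e^{-y_0}).\qquad∎$$

### A.3 The Algorithm for Theorem 1

By Lemma 1(b), take $n'=n-b$ and $\sigma'=\sigma+b$. For large $n$ we have $A=\infty$ and $a\lambda\le\kappa\alpha$, where $\kappa=1/(\epsilon-1)$. For a constant $M\ge2\kappa$ chosen below, put

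$$y_i=\sigma'(2M/\theta)^i,\qquad \Lambda=\{b+\lceil My_i\rceil:0\le i\le\lfloor t\rfloor\}.$$

For large $n$, $y_{\lfloor t\rfloor+1}<1$. So each $\alpha\in[1,\sigma']$ lies in some $(y_{i+1},y_i]$ with $i\le\lfloor t\rfloor$. Consequently there is a value $j$ of $X$ that makes $h_s\in\Lambda$ and satisfies

$$M\alpha\le j\le\theta\alpha.$$

The algorithm is as follows.

1. Choose a cell $v$ uniformly at random.
2. Replace each count $h_s\in\Lambda$, $s\ne v$, by $\min(h_s,Z_s)$. The $Z_s$ are independent, with $\Pr[Z_s=\infty]=1/2$ and $\Pr[Z_s=i]=2^{-i-2}$ for $i\ge0$.
3. Add the removed records to cell $v$. Publish the result if $v$ is its largest cell, with ties broken by a fixed order. Otherwise publish $h$.

This algorithm is $\Lambda$-faithful.

Fix an output $o$, with largest cell $v$. Let $\pi(o_s\mid h_s)$ be the transition probability of a cell in step 2, and put $\tilde K(h)=k^{-1}\prod_{s\ne v}\pi(o_s\mid h_s)$. Then $K(o\mid h)=\tilde K(h)$ for $h\ne o$, and $\tilde K(o)\ge1/(k2^k)$. Thus

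$$\tilde K(h)\le K(o\mid h)\le k2^k\tilde K(h).$$

We must show $E[K(o\mid h)(X-a\lambda)]\ge0$. Since $\max\Lambda=o(n)$, every $h$ that can produce $o$ has $h_v\ge n/(2k)$. For $s=v$ there are therefore no negative terms.

Let $s\ne v$, and let $h$ give a negative term, with $X=i<a\lambda$. Form $h'$ by moving $j-i$ records from $v$ to $s$. Since $o_s\le h_s\le\kappa\alpha+b$,

$$\tilde K(h')\ge2^{-\kappa\alpha-b-2}\tilde K(h).$$

The prior probability of unknown counts $(x_w)$ is proportional to $\prod_w\binom{x_w+\alpha_w-1}{\alpha_w-1}$. In passing from $h$ to $h'$, the factor for $s$ is multiplied by at least $(j/\alpha)^{\alpha-1}2^{-(\kappa+1)\alpha}$. Each record removed from $v$ multiplies its factor by $x_v/(x_v+\alpha_v-1)\ge e^{-3k/\theta}$, because $x_v$ stays above $n/(3k)$. The product of these ratios is at least $e^{-3k\alpha}$.

Finally, $j-a\lambda\ge j/2$ and $a\lambda-i\le\kappa\alpha$. Altogether, for a constant $C_0$ independent of $M$,

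$$P(h')K(o\mid h')(j-a\lambda)\ \ge\ (M/C_0)^\alpha\,P(h)K(o\mid h)(a\lambda-i).$$

Each $h'$ arises from at most $\kappa\alpha+1\le(\kappa+1)^\alpha$ tables $h$. With $M\ge(\kappa+1)C_0$, the positive terms outweigh the negative ones. ∎

### A.4 The Algorithm for Theorem 2(a)

The next lemma shows that one sufficiently probable source of lies offsets a whole tail of the prior.

LEMMA 4. *Fix $0\le a'<1<A'<\infty$, $c>0$, $D\ge1$ and $\lambda_1$. Consider a family of triples $(P,G,w)$, where $X\sim P$ takes values in $\mathbb N$, has mean $\lambda>0$, and $P(0)>0$. The functions $G>0$ and $w\ge0$ are defined on the support, and $G(i)\le e^{c|i-j|}G(j)$. Assume:*

- *(W1) $(a'+c)\lambda\le E[XG]/E[G]\le(A'-c)\lambda$.*
- *(W2) $E[Xe^{2cX}]/\lambda$ is bounded on each subfamily with bounded $\lambda$.*
- *(W3) If $\lambda\ge\lambda_1$, then for each tail $T\in\{\{X<a'\lambda\},\{X>A'\lambda\}\}$ of positive probability, some $j\in[a'\lambda+1,A'\lambda-1]$ satisfies $E[e^{2c|X-j|};T]\le e^{-c\lambda}w(j)P(j)$.*

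*Then there is one $L$ for the whole family such that $a'\lambda\le E[Xf]/E[f]\le A'\lambda$ whenever $wG\le f\le DG$ and $f=G$ on $[0,L]$.*

*Proof.* Choose $\lambda_0\ge\lambda_1$ with $De^{-c\lambda_0}\le c$. Suppose $\lambda\ge\lambda_0$. By (W3) and $|x|\le e^{c|x|}/c$,

$$E[(a'\lambda-X)_+f]\le\frac Dc\,G(j)\,E[e^{2c|X-j|};X<a'\lambda]\le f(j)P(j)\le E[(X-a'\lambda)_+f].$$

The upper tail is treated identically, and a tail of probability zero needs no argument.

Suppose $\lambda<\lambda_0$, and normalize $G(0)=1$. By Jensen's inequality, $E[G]\ge e^{-c\lambda_0}$. By (W2),

$$E|f-G|\le E[X|f-G|]\le De^{-cL}E[Xe^{2cX}]=O(\lambda e^{-cL}).$$

So $E[Xf]/(\lambda E[f])-E[XG]/(\lambda E[G])\to0$ uniformly as $L\to\infty$. Now apply (W1). ∎

We construct the algorithm for class IV, which covers class II with $\theta=0$, and for class II with $\theta>0$. Write $\theta_n=n'/\sigma'$, or $\theta_n=0$ for class IV.

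**Constants.** Choose compact intervals with nonempty interior as follows:

- $U_0\subset(x_-,x_+)$, with ratio of endpoints greater than $g$;
- $U_1\subset(x_-,x_+)\cap(0,1)$, which is possible because $x_-<r\psi'(r)\le1$;
- $U_2\subset(1,A)$ with $\Phi_r<I(A)$ on $U_2$, which is possible because $\Phi_r(1)<I(A)$ by Lemma 3.

By continuity there are $a'>a$, a finite $A'<A$ and $\delta>0$ such that all three intervals lie in $(a',A')$, and

$$\Phi_r+3\delta<I(a')\ \text{ on }U_0\cup U_1,\qquad \Phi_r+3\delta<I(A')\ \text{ on }U_0\cup U_2.\tag{6}$$

For large $n$, all these inequalities persist with $\theta_n$ in place of $\theta$.

Take $\mu$ from Lemma 2(b), with $M=A'$. Let $\Lambda_0\subseteq[0,n]$ consist of the numbers $\lceil g^i\rceil$ and the multiples of $\lceil\zeta n\rceil$, for a small constant $\zeta>0$. Let $B_s\le b$ count the known records with value $s$. Then $\Lambda_0$ meets $B_s+\lambda U_0$ whenever $\lambda$ is large and at most $\mu n'$. For $\lambda>\mu n'$ and $\zeta$ small enough, each of $B_s+\lambda U_1$ and $B_s+\lambda U_2$ contains a multiple of $\lceil\zeta n\rceil$.

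**Algorithm.** Let $Q(z)\propto e^{-c\|z\|_1/2}$ on $\mathbb Z^k$, for a small constant $c>0$. Give a count $i$ weight 1 if $i\le L+b$. Otherwise give it weight $r^i$ if $i\in\Lambda_0$, and weight 0 if not. Let $\eta(h)$ be the largest weight of a count in $h$, and set

$$K(o\mid h)=(1-\eta(h))\mathbf 1[o=h]+\eta(h)Q(o-h).$$

This algorithm is $(\Lambda_0\cup[0,L+b],\,r,\,r^{-L-b})$-faithful. It remains to find a constant $L$ that makes it private.

**Reduction to one count.** Fix an adversary, $s$ and $o$. Put

$$G(i)=E[Q(o-h)\mid X=i],\qquad f(i)=E[K(o\mid h)\mid X=i],$$

and $w(i)=r^{i+b}\mathbf 1[i+B_s\in\Lambda_0]$. Then $wG\le f\le G/Q(0)$, and $f=G$ on $[0,L]$. Moreover $E[X\mid o]=E[Xf]/E[f]$.

Given $X=i$, the other unknown records are distributed as the first $n'-i$ terms of one fixed exchangeable sequence on $S\setminus\{s\}$. The tables for $i$ and $i+1$ can therefore be coupled to differ in one record. This gives $G(i)\le e^{c|i-j|}G(j)$.

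**Checking the hypotheses.** By Lemma 1(c), always adding noise from $Q$ is $e^c$-private. The bounds (1) for $e^c$ tend to 1 as $c\to0$, so (W1) holds for small $c$.

By Lemma 2(c), $E[Xz^{X-1}]\le\lambda\psi'(z)e^{\lambda\psi(z)}$ for $z=e^{2c}$. This gives (W2).

For (W3), choose $j$ with $j+B_s\in\Lambda_0$. If $\lambda\le\mu n'$, take $j\in\lambda U_0$ for both tails. Otherwise take $j\in\lambda U_1$ for the lower tail and $j\in\lambda U_2$ for the upper tail. In the last case $j<A'\lambda<n'$, since the tail has positive probability.

For every $i$ in the tail we then have

$$P(i)/P(j)\le e^{\delta\lambda}N(i)/N(j).$$

This follows from Lemma 2(b) if $\lambda\le\mu n'$, and from Lemma 2(a) otherwise.

Let $y\in\{a',A'\}$ be the endpoint of the tail. Apply (4) with parameter 1 to the lower tail, where $|i-j|\le A'\lambda$, and with parameter $e^{2c}$ to the upper tail, where $|i-j|\le i$. In both cases,

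$$\sum_{i\in T}e^{2c|i-j|}N(i)\le O(\lambda)e^{-\lambda(I(y)-2cA')}.$$

By (3) and (6),

$$\frac{E[e^{2c|X-j|};T]}{w(j)P(j)}\le\exp\big(\lambda(2cA'-2\delta)+O(\ln\lambda)\big)\le e^{-c\lambda}$$

for small $c$ and large $\lambda$. Lemma 4, with $D=1/Q(0)$, now supplies $L$ and proves (2). ∎

### A.5 Lower Bounds

We use only adversaries who know no records, so $X=h_s$. For class II we take stubbornness exactly $\sigma$, so $\theta_n=n/\sigma$.

LEMMA 5. *If (2) holds and $a>0$, then $\Pr[X\le a\lambda-1]\le E[(X+1)\ell(h)]$. If (2) holds and $A<\infty$, then $\Pr[X\ge A\lambda+1]\le(A\lambda+1)E[\ell(h)]$.*

*Proof.* For a table $o$ with $o_s\le a\lambda-1$, inequality (2) gives

$$P(o)(1-\ell(o))\le\sum_{h\ne o}P(h)K(o\mid h)\,h_s.$$

Sum over these $o$, and add $\sum_oP(o)\ell(o)\le E[\ell]$. The second claim follows in the same way, using $A\lambda-h_s\le A\lambda$. ∎

Lies caused by the other cells can be made negligible.

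LEMMA 6. *Fix $r$ and $C$, and let $K$ be ε-private and $(\Lambda,r,C)$-faithful. Assume that $r<1$ or $|\Lambda|=O(\ln n)$, and that $\theta_n=O(n^{1-\nu})$ for some $\nu>0$. For large $n$ there is a set $\Lambda^*$ with $|\Lambda^*|\le|\Lambda|$ such that*

$$\Pr[X\le a\lambda-1]\le2C\,E[(X+1)r^X;X\in\Lambda^*]+\exp\Big(-\Omega\Big(\frac{n}{(1+\theta_n)\ln^4n}\Big)\Big).\tag{7}$$

*This holds for every $0<\lambda\le n/\ln^3n$, which for class II must be a multiple of $\theta_n$.*

*Proof.* Put $\Delta=n/\ln^2n$. Choose numbers $m_v$, $v\ne s$, with sum $n$. If $r<1$ or $k=2$, take them equal. Otherwise take each at distance more than $2\Delta$ from $\Lambda\cup\{0\}$. To do so, let $k-2$ of them share a value in $[0,n/k]$; the unsuitable values have measure $O(\Delta\ln n)=o(n)$.

Since $\lambda+\theta_n=o(\Delta)$, some adversary has $E[h_s]=\lambda$ and $|E[h_v]-m_v|\le\Delta$ for all $v\ne s$.

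Reveal the records one at a time. The $i$th increment of the Doob martingale of a count is at most $(n+\sigma)/(\sigma+i)$ in absolute value, or 1 for a point mass. The squares sum to at most $n(1+\theta_n)$. By Azuma's inequality, all counts are within $\Delta$ of their means, except with probability $2k\exp(-\Delta^2/(2n(1+\theta_n)))$.

When they are, there are three cases.

- If $r<1$, the other cells contribute at most $kCr^{n/(2k)}$ to the bound on $\ell$. Take $\Lambda^*=\Lambda$.
- If $r=1$ and $k\ge3$, they contribute nothing. Take $\Lambda^*=\Lambda$.
- If $r=1$ and $k=2$, the other count is $n-X>n/2$. Take $\Lambda^*=\{\min(i,n-i):i\in\Lambda\}$.

Now apply Lemma 5. ∎

**Lower bound in Theorem 1.** Suppose $|\Lambda|=m<t$. For small $\delta>0$ and large $n$, the integers

$$\alpha^{(i)}=\lceil n^{\delta+i(1-\nu+3\delta)}\rceil,\qquad 0\le i\le m,$$

are at most $n^{\nu-3\delta}$. The $m+1$ intervals $[\alpha^{(i)}n^{-\delta},\ \alpha^{(i)}\theta_nn^\delta]$ are disjoint, so $\Lambda^*$ misses one of them. Use the corresponding $\alpha$, and put $i^*=\lfloor a\lambda\rfloor-1=(\kappa+o(1))\alpha$.

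By (5), $P(i+1)/P(i)\ge1+1/(3\kappa)$ for $i<i^*$. As $\alpha\ge n^\delta$, it follows that

$$\Pr[X<\alpha n^{-\delta}]=o(P(i^*)/n).$$

It also follows that

$$P(i^*)\ge P(0)=\prod_{l<\alpha}\frac{\sigma-\alpha+l}{\sigma-\alpha+l+n}\ge(n+1)^{-\alpha}.$$

Lemma 2(c) gives $E[z^X]\le2^\alpha$ at $z=1+1/(2\theta_n)$. Hence

$$\Pr[X>\alpha\theta_nn^\delta]\le2^\alpha e^{-\alpha n^\delta/3}=o(P(i^*)/n).$$

The last term of (7) is $\exp(-\Omega(n^\nu/\ln^4n))=o(P(i^*))$. So the right side of (7) is $o(P(i^*))$, while the left side is at least $P(i^*)$. This is a contradiction. ∎

**Theorem 2(b) and (c).** For class II with $\theta=0$, apply the result for small $\theta>0$ and use the continuity of $\rho$ and $\gamma$ in $\theta$. We treat the other cases directly. In (b) we may assume $|\Lambda|=O(\ln n)$.

Let $\ln n\le\lambda\le n/\ln^5n$. Divide (7) by $\max R$, which is at least 1. Apply Lemma 2(b) and (3) at $j=\lfloor a\lambda\rfloor-1$. Uniformly in $\lambda$, this gives

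$$e^{-\lambda(J+o(1))}\le\sum_{i\in\Lambda^*}(i+1)r^iN(i).\tag{8}$$

If $r<\rho$, the right side is $O(\lambda)e^{\lambda\psi(r)}$ with $\psi(r)<-J$. This contradiction proves (c).

If $r>\rho$, fix $0<y_0<x_-$ and $y_1>x_+$. Both $\Phi_r(y_0)$ and $\Phi_r(y_1)$ exceed $J$. By (4) and (8), $\Lambda^*$ meets $[y_0\lambda,y_1\lambda]$ for every admissible $\lambda$ in the range.

Let $\lambda$ run through a geometric progression of ratio $g'>y_1/y_0$, rounded to admissible values. This produces $(1-o(1))\ln n/\ln g'$ disjoint intervals, each meeting $\Lambda^*$. Since $g'$ can be arbitrarily close to $\gamma(r)$, (b) follows. ∎

### A.6 Differential Privacy

One individual affects one cell, so it suffices to consider a single cell. For a population count $H$, let $P_H$ be the binomial law of $X$, and let $\lambda=qH$. Let $f_o(H)$ be the probability of the output $o$. We have

$$P_{H-1}(x)=P_H(x)\,\frac{H-x}{H(1-q)}.\tag{9}$$

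Thus $f_o(H-1)/f_o(H)=(H-E[X\mid o])/(H(1-q))$. So ξ-DP is exactly condition (2) for all $H\ge1$, with $a$ and $A$ as in Theorem 4.

Writing KL for the binary relative entropy, we also have $qI(x)=\mathrm{KL}(qx\|q)$ and

$$u\ln\beta=-\ln(1-q)-\mathrm{KL}(u\|q)=q\,(I(0)-I(A)).\tag{10}$$

**Proof of Theorem 4.** By (10), $J<I(0)$. Hence $\rho>0$, and for $r>\rho$ we have $0<x_-<x_+\le A<1/q$.

For the construction, use the algorithm of A.4 in one dimension, with $b=0$ and $\Lambda_0=\{\lceil g^i\rceil:i\ge0\}$. Apply Lemma 4 with $a'=\max(a,0)$, $A'=A$ and $G(i)=Q(o-i)$.

- We have $E[XG(X)]=\lambda E[G(X^*)]$ for $X^*\sim1+\mathrm{Bin}(H-1,q)$. This variable can be coupled within distance 1 of $X$, so (W1) holds for small $c$.
- Here $P=N$, and its generating function gives (W2).
- For (W3), choose $U_0$ as in A.4 and take $j\in\Lambda_0\cap\lambda U_0$. Since $P=N$, the last two estimates of A.4 apply directly.

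For the lower bounds, apply Lemma 5 and (3) on the side that attains $J$. This gives (8), with $\Lambda^*=\Lambda$, as $\lambda\to\infty$ in $q\mathbb N$. The argument after (8) then applies, with $y_1<1/q$ and $\ln n\le\lambda\le n/y_1$. ∎

**Proof of Theorem 3.** If $\beta>1$, Theorem 4 with $r=1$ shows that infinitely many counts must be exceptional.

Let $\beta\le1$. We first note that $1-q\ge e^{-\xi}$. Otherwise $0<u-q<q(1-q)$, and then

$$\mathrm{KL}(u\|q)\le\frac{(u-q)^2}{q(1-q)}<q<-\ln(1-q),$$

contrary to (10).

Consider a rule that publishes every $x\ge\tau$ exactly. For $x<\tau$ it outputs $o\ge\tau$ with probability $Q(o)$, and otherwise suppresses the cell. Put $F(H)=\Pr[X<\tau]$, which is nonincreasing in $H$.

By (9), every output satisfies $f_o(H)\ge(1-q)f_o(H-1)\ge e^{-\xi}f_o(H-1)$. It remains to show $f_o(H)\le e^\xi f_o(H-1)$. This is clear for suppression, whose probability is proportional to $F(H)$. For $o\ge\tau$ we have $f_o(H)=P_H(o)+Q(o)F(H)$, so it suffices that

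$$P_H(o)-e^\xi P_{H-1}(o)\le(e^\xi-1)Q(o)F(H).\tag{11}$$

By (9), the left side is positive only if $uH<o\le H$. Let Ent denote the binary entropy in nats. We have $\binom Ho\le e^{H\,\mathrm{Ent}(o/H)}$, and $\mathrm{Ent}(x)/x$ is decreasing. So for such $o$,

$$P_H(o)\le\Big(\frac{q\,e^{\mathrm{Ent}(u)/u}}{1-q}\Big)^o(1-q)^H=\beta^o(1-q)^H.$$

If $\beta<1$, then $F(H)\ge(1-q)^H$ shows that $Q(o)=\beta^o/(e^\xi-1)$ satisfies (11). The condition on $\tau$ makes its total mass at most one.

If $\beta=1$, take $\tau\ge3$. For $H\ge o$,

$$F(H)\ge P_H(2)\ge\binom o2\Big(\frac q{1-q}\Big)^2(1-q)^H.$$

So (11) holds with some $Q(o)=O(o^{-2})$, whose total mass is at most one for large $\tau$. ∎
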